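\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bt}{\mathbf{t}}
\def\ci{\perp\!\!\!\perp}
\allowdisplaybreaks

\begin{document}
\title{Quadruply Robust Estimation of Controlled Direct Effects\\ with Many Covariates of Arbitrary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct a quadruply robust estimator of the controlled direct effect whose error is governed by the share of high-leverage units, whatever the number and distribution of the regressors. It is asymptotically normal and locally efficient with dense generalized linear working models whenever all leverages are polynomially small. For logistic propensity and linear outcome models it is minimax rate optimal in that share. With $q$ bounded moments, the threshold for $\sqrt n$-inference in these models is $n^{1-1/q}$ regressors.
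\end{abstract}

\section{Introduction}

The controlled direct effect (CDE) is the effect a treatment would have if a mediator were held at one level for everyone \citep{pearl}. It remains identified when the treatment affects confounders of the mediator and the outcome, but estimating it then takes two rounds of covariate adjustment. Each round can use a propensity score model or an outcome model. Proposition 2 of \citet{zhou} gives a quadruply robust estimator, which is consistent and asymptotically normal (CAN) if one model in each round is correct, and efficient if all four are. That result builds on work on time-varying treatments by \citet{bang} and \citet{rotnitzky}; see also \citet{luedtke}.

The guarantee under misspecification concerns models of fixed dimension. Yet a working model is usually made credible by enlarging it, for instance with interactions, splines, or fixed effects. With $p$ unrestricted coefficients per model, the usual product-rate condition asks for $p=o(\sqrt n)$ even when all four models are correct. The closest extension we know of is due to \citet{zhang}. They obtain quadruple robustness for logistic and linear models with sub-Gaussian covariates, provided that products of sparsity levels are $o(n/\log^2p)$. For dense coefficients this again requires fewer than $\sqrt n$ regressors.

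General bias corrections go further, but restrict the regressors or the models. The jackknife reaches about $n^{2/3}$ parameters under exponential-type tail conditions \citep{lin}. Corrections by Taylor expansion \citep{koltchinskii,chang} require the target to have bounded higher derivatives in a norm in which an initial estimate is accurate. For a generalized linear model and the Euclidean norm, this is a condition on high moments of the regressors, and it fails for indicators and splines. Higher-order influence functions allow nearly $n$ basis functions \citep{liu17,liu26}. However, they remove the part of the bias that lies in a linear span, and the errors of a nonlinear working model need not lie there. Some restriction is unavoidable: with a discrete covariate, $\sqrt n$-estimation can fail once the number of levels exceeds $\sqrt n$ by more than a logarithmic factor \citep{zeng}.

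This letter shows that it is enough to restrict leverage, the quantity that governs normality of least squares \citep{huber}. We first construct nearly unbiased fitted values for a generalized linear model whose hat values are at most an arbitrarily small negative power of $n$. For comparison, the analysis of regression M-estimators by \citet{mammen} needs hat values below about $n^{-1/3}$. We then use these fits to obtain quadruple robustness, asymptotic normality, and local efficiency. There is no sparsity, moment, or eigenvalue assumption, and the fits of the incorrect models need not converge. Finally, we give matching lower bounds for logistic and linear working models. To our knowledge, these results are new even for a single round of adjustment.

\section{Notation, Assumptions, and Identification}

We observe $n$ independent copies of $O=(X,A,Z,M,Y)$, consisting of pretreatment covariates, a discrete treatment, posttreatment covariates, a discrete mediator, and an outcome. Fix $a$ and $m$, and let $\psi_{am}=\E[Y(a,m)]$, so that the CDE is $\psi_{am}-\psi_{a'm}$. The four nuisance functions are
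\begin{align*}
\pi_a(x)&=\Pr[A=a\mid x], & \nu_y(x)&=\E[\mu_y(X,Z)\mid x,a],\\
\pi_m(x,z)&=\Pr[M=m\mid x,a,z], & \mu_y(x,z)&=\E[Y\mid x,a,z,m].
\end{align*}
Write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $[t]_s$ for $t$ truncated to $[-s,s]$. A random vector $e$ is \emph{$\sigma$-sub-Gaussian} if $\E\exp(v^Te)\le\exp(\sigma^2|v|^2/2)$ for all $v$. Such a vector has mean zero. For a known constant $K\ge2$, we assume:
\begin{enumerate}
\item consistency: $Y=Y(a,m)$ on the event $\{A=a,M=m\}$;
\item sequential ignorability: $Y(a,m)\ci A\mid X$ and $Y(a,m)\ci M\mid X,A,Z$;
\item positivity: $\pi_a\ge1/K$ and $\pi_m\ge1/K$;
\item bounded mean and light-tailed error: $0\le\mu_y\le1$, and $Y-\mu_y(X,Z)$ is $K$-sub-Gaussian given $X$, $Z$, $A=a$, $M=m$.
\end{enumerate}
Any bounded outcome satisfies assumption 4 after rescaling. The g-formula \citep{robins86} gives $\psi_{am}=\E[\nu_y(X)]$. The efficient influence function in the nonparametric model is \citep{zhou}
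\[
\varphi_{am}(O)=\nu_y-\psi_{am}+\frac{\I(A=a)}{\pi_a}(\mu_y-\nu_y)+\frac{\I(A=a)\I(M=m)}{\pi_a\pi_m}(Y-\mu_y).
\]

Each nuisance function has its own working model, given by a vector of regressors $b$, an inverse link $\ell$, and a compact interval $\cI$. The regressors may have any finite dimension and may change with $n$. The link and interval are fixed. Near $\cI$, we require $\ell$ to be infinitely differentiable with $\ell'>0$, and also $\ell>0$ for a propensity score. A model is \emph{correct} if, for some $\theta$, the nuisance function equals $\ell(b^T\theta)$ and $b^T\theta\in\cI$ almost surely. For a logit or probit model, the last requirement keeps probabilities away from zero and one. The four submodels of interest are those in which the following pairs of models are correct:
\[
\cP_1:(\mu_y,\pi_a),\qquad \cP_2:(\mu_y,\nu_y),\qquad \cP_3:(\pi_m,\pi_a),\qquad \cP_4:(\pi_m,\nu_y).
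\]

The regressors enter our bounds through two numbers. Fix $\epsilon\in(0,1)$, as small as desired. Let $V_1=X$, and let $V_2$ have the law of $(X,Z)$ given $A=a$. Call a set $\cA$ of values of $V_s$ \emph{regular} if both regressor vectors of round $s$ satisfy
\begin{equation}\label{eq:regular}
b(v)b(v)^T\preceq n^{1-\epsilon}\,\E\big[\I(V_s\in\cA)\,b(V_s)b(V_s)^T\big]\quad\text{for all }v\in\cA,
\end{equation}
and put
\[
\tau_s=\inf\{\Pr[V_s\notin\cA]:\cA\text{ is regular}\},\qquad s=1,2.
\]
Thus $\tau_s$ is the share of the population that must be set aside for the rest to have leverage at most $n^{-\epsilon}$.

Two examples are useful. First, $\tau_s=0$ whenever $b^T(\E bb^T)^{-1}b\le n^{1-\epsilon}$ for both vectors. This covers indicators of cells with probabilities at least $n^{\epsilon-1}$, and any well-conditioned basis of dimension $p=o(n^{1-\epsilon})$ with $|b|^2=O(p)$. Second, suppose that the regressors have dimension at most $p$ and that, for some $q>2$,
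\begin{equation}\label{eq:moment}
\big(\E|v^Tb(V_s)|^q\big)^{1/q}\le K\big(\E|v^Tb(V_s)|^2\big)^{1/2}\quad\text{for all }v.
\end{equation}
Appendix C shows that in this case
\begin{equation}\label{eq:taumoment}
\tau_s=O\big((p/n^{1-\epsilon})^{q/2}\big).
\end{equation}

Below, $c$ and $C$ denote positive constants that do not depend on $n$, the regressors, or the law of $O$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $C\exp(-n^c)$. We use the tuning values
\[
\lambda=n^{-\epsilon/2},\qquad \eta=n^{-\epsilon/6},\qquad k=\lceil12/\epsilon\rceil .
\]

\section{Nearly Unbiased Imputation and Weighting}\label{sec:fit}

Consider one working model and a set $S$ of at most $n$ units with fixed regressors. For $\cB\subseteq S$ let $G_\cB=\sum_{i\in\cB}b_ib_i^T$. The hat value of unit $i$ in $S$ is $b_i^TG_S^+b_i$, where $+$ denotes the pseudoinverse. We wish to estimate $F(b_i^T\theta)$, with $F=\ell$ for imputation and $F=1/\ell$ for weighting. Only values on $\cI$ matter. We therefore redefine $\ell$ outside $\cI$ so that it is smooth on $\mathbb R$ with $c\le\ell'\le C$, leaving the identity link unchanged. We also extend $1/\ell$ smoothly from $\cI$ to $\mathbb R$.

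For $\bt=(t_0,\ldots,t_k)$, define
\[
Q_F(\bt)=\sum_{r=0}^k\frac{F^{(r)}(t_0)}{r!}\prod_{l=1}^r(t_l-t_0).
\]
If the $t_l$ are independent, accurate, and unbiased estimates of a number $f$, then $Q_F(\bt)$ is nearly unbiased for $F(f)$. This device is well known (see \citealp{koltchinskii}, and \citealp{bonhomme} for related corrections in fixed-effect models). The difficulty is to produce such $t_l$.

We do so recursively on a forest of $k+1$ trees. The roots have height $k$ and are numbered $0,\ldots,k$. Each node of height $j\ge1$ has $k+1$ children of height $j-1$, and has its own block $\cB\subseteq S$ of units with responses $R_i$. The blocks are disjoint, and their number $J$ depends only on $\epsilon$.
\begin{enumerate}
\item At a node of height zero, set $\hat\theta=0$.
\item At any other node, let $\hat\theta_0,\ldots,\hat\theta_k$ be the children's estimates, and let $\bt_i$ have entries $t_{li}=b_i^T\hat\theta_l$. Define
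\[
\Psi(t,\bt)=Q_\ell(\bt)+\ell'(t_0)(t-t_1)-\ell(t),\qquad
\tilde\ell_i(t)=\ell(t)+[\Psi(t,\bt_i)]_{\eta^2},
\]
and let $\hat\theta$ be the minimum-norm solution of
\begin{equation}\label{eq:node}
\sum_{i\in\cB}b_i\{\tilde\ell_i(b_i^T\hat\theta)-R_i\}=0 .
\end{equation}
\item With $\hat\theta_0,\ldots,\hat\theta_k$ now the estimates at the roots, report
$\hat F_i=[Q_F(b_i^T\hat\theta_0,\ldots,b_i^T\hat\theta_k)]_{2K}$ for $i\in S$.
\end{enumerate}
The function $\tilde\ell_i$ is the pointwise median of $\ell-\eta^2$, $\ell+\eta^2$, and a line of slope $\ell'(t_{0i})$. Hence $\tilde\ell_i(t)-ct$ is nondecreasing, and \eqref{eq:node} is the first-order condition of a convex problem that has a solution.

\begin{prop}\label{prop:fit}
Suppose that all hat values in $S$ are at most $\lambda$ and that $G_\cB\succeq c_0G_S$ for every block. Let $f_i=b_i^T\theta\in\cI$ and $|F(f_i)|\le K$ for all $i\in S$. Suppose that the responses are $R_i=\ell(f_i)+e_i+\rho_i$, where the subvectors of $e$ on different blocks are independent and $C_0$-sub-Gaussian, and $\rho$ is any random vector. Then
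\[
\hat F_i=F(f_i)+d_i+\rho_i',\qquad i\in S,
\]
where, with constants that may depend on $c_0$ and $C_0$,
\begin{enumerate}
\item $d$ is a function of $e$ and is $C$-sub-Gaussian, and each $d_i$ is $C\sqrt\lambda$-sub-Gaussian;
\item $|\rho'|\le C(|\rho|+n^{-1})$ w.o.p.
\end{enumerate}
\end{prop}

The truncation in $\tilde\ell_i$ is what removes the need for moment conditions. A bias that is small on average can be large at a few units, and a Taylor polynomial would magnify it there. At such units $\tilde\ell_i$ stays within $\eta^2$ of the true link. At the other units it is locally a line, so that the estimating equation adds no curvature bias of its own. Together, these properties shrink the systematic error by a factor $C\eta$ at each level of the forest.

\section{A Multiply Robust and Semiparametric Efficient Estimator}\label{sec:main}

We carry out each round of adjustment by the following procedure, called a \emph{pass}. Its inputs are a pool of units, an indicator $I_i$ for each unit, a response $R_i$ for each unit with $I_i=1$, a propensity model, and an outcome model.
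\begin{enumerate}
\item Give each unit an independent uniform label with $4J$ possible values. The label specifies one of two halves, one of the two models, and one of the $J$ blocks.
\item Repeatedly delete any unit whose hat value in the remaining set exceeds $\lambda$ for either model. Call the surviving set $S$ the \emph{core}.
\item For each half $\cH$ of the core, apply Section \ref{sec:fit} twice, using the blocks of the other half. The propensity blocks, with responses $I_i$ and $F=1/\ell$, give weights $\hat w_i$. The outcome blocks, restricted to $I_i=1$ and with $F=\ell$, give imputations $\hat\mu_i$.
\item If the outcome link is not the identity, set $u_i=\hat w_i$ for $i\in\cH$. If it is, let $\cB$ be the restricted outcome block of root 1, and let $u$ be the Euclidean projection of $(\hat w_i)_{i\in\cH}$ onto the polytope
\begin{equation}\label{eq:polytope}
\max_{i\in\cH}|u_i|\le2K,\qquad
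\max_{j\in\cB}\Big|b_j^TG_\cB^+\sum_{i\in\cH}b_i(1-I_iu_i)\Big|\le1,
\end{equation}
where $b$ denotes the outcome regressors. Keep $u=\hat w$ if the polytope is empty.
\item Output $U_i=\hat\mu_i+I_iu_i(R_i-\hat\mu_i)$ for $i\in S$, and $U_i=0$ for the deleted units.
\end{enumerate}
Step 2 is the outlier removal rule of \citet{dunagan}. Fitting the two models on separate data follows \citet{newey}, and step 4 is a form of approximate balancing \citep[cf.][]{athey}.

Now divide the sample into $L=\lceil\log n\rceil$ groups of size $N=\lfloor n/L\rfloor$, discarding any remainder. In each group, draw the labels for a \emph{treatment pass}. Within each of its $4J$ label classes, run a separate \emph{mediator pass} on all units with $A=a$, using $I_i=\I(M_i=m)$, $R_i=Y_i$, and the models for $\pi_m$ and $\mu_y$. Then complete the treatment pass, using $I_i=\I(A_i=a)$, the outputs of the mediator passes as responses, and the models for $\pi_a$ and $\nu_y$. Let $\hat\psi_g$ be the average of its $N$ outputs in group $g$. Using batch means, set
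\[
\hat\psi_{am}=\frac1L\sum_{g=1}^L\hat\psi_g,\qquad
\hat\sigma^2=\frac NL\sum_{g=1}^L(\hat\psi_g-\hat\psi_{am})^2 .
\]

\begin{prop}\label{prop:main}
Consider any sequence of regressors and of laws in $\cP_1\cup\cP_2\cup\cP_3\cup\cP_4$ that satisfy assumptions 1--4. Let $r_n=\tau_1+\tau_2$ if the model for $\nu_y$ has the identity link or the model for $\pi_a$ is correct. Otherwise let $r_n=\tau_1+\sqrt{\tau_2}$.
\begin{enumerate}
\item $\hat\psi_{am}-\psi_{am}=O_p(n^{-1/2}+r_n)$.
\item If $r_n=o(n^{-1/2})$, then $\hat\psi_{am}$ is CAN. Specifically, there are numbers $\sigma_n$ with $\textup{Var}[\nu_y(X)]\le\sigma_n^2\le C$ such that $\hat\sigma^2-\sigma_n^2=o_p(1)$, and $\sqrt n(\hat\psi_{am}-\psi_{am})$ converges in law to $\mathcal N(0,\sigma^2)$ along any subsequence on which $\sigma_n\to\sigma$.
\item If $r_n=o(n^{-1/2})$ and all four models are correct, then $\hat\psi_{am}$ is efficient:
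\[
\hat\psi_{am}-\psi_{am}=\frac1n\sum_{i=1}^n\varphi_{am}(O_i)+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{prop}

The robustness has a simple source. If either of its models is correct, a pass turns responses that are unbiased for a regression function among units with $I_i=1$ into outputs that are nearly unbiased for it throughout the core. The outputs are dependent, but their errors form a sub-Gaussian vector up to a small remainder. Proposition \ref{prop:fit} asks no more of its responses, so one pass can feed another.

In the first example of Section 2, $r_n=0$. Quadruple robustness and local efficiency then hold with $o(n^{1-\epsilon})$ regressors in every model and with any links. Because the sequence of laws is arbitrary, the conclusions are uniform. The interval $\hat\psi_{am}\pm1.96\,\hat\sigma/\sqrt n$ has asymptotic coverage 95\% whenever $\sigma_n$ is bounded away from zero. For the CDE, one uses the same groups for $a$ and $a'$ and applies the variance formula to the differences of the group estimates.

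The estimator requires only hat values and $O(\log n)$ convex programs. However, $J$ grows very quickly as $\epsilon$ decreases. The proposition describes what is attainable asymptotically, and we make no claim about small samples.

\section{Minimax Lower Bounds}

We now take the most common specification: logistic models with $\cI=[-1,1]$ for the propensity scores, and linear models with $\cI=[0,1]$ for the outcomes. Larger intervals work equally well. A \emph{problem} is a choice of regressors, known to the analyst, together with a law in $\cP_1\cup\dots\cup\cP_4$ satisfying assumptions 1--4. The \emph{minimax error} of a class of problems is the infimum of all $r$ for which some estimator is within $r$ of $\psi_{am}$ with probability at least $3/4$ in every problem of the class.

\begin{prop}\label{prop:lower}
Fix $q>2$ and $0<\gamma<1$, and let $K$ be sufficiently large, depending on $q$.
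\begin{enumerate}
\item For any sequence $\tau\in[0,1]$, the minimax error over problems with $\tau_1+\tau_2\le\tau$ is of exact order $n^{-1/2}+\tau$.
\item The minimax error over problems whose regressors have dimension at most $n^\gamma$ and satisfy \eqref{eq:moment} is
\[
n^{-\min\{1,\;q(1-\gamma)\}/2+o(1)}.
\]
If $\gamma<1-1/q$ and $\epsilon$ is small enough, $\hat\psi_{am}$ is CAN and locally efficient over this class. If $\gamma>1-1/q$, no estimator is uniformly $\sqrt n$-consistent.
\end{enumerate}
\end{prop}

The familiar limit of $\sqrt n$ regressors is thus the endpoint $q\downarrow2$ of a continuum. With four moments the limit is $n^{3/4}$, and with eight it is $n^{7/8}$.

One case remains open. If the model for $\nu_y$ is nonlinear and the model for $\pi_a$ is wrong, our bound contains $\sqrt{\tau_2}$. Under \eqref{eq:moment} it then gives normality for $\gamma<1-2/q$, while the lower bound only excludes $\gamma>1-1/q$.

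\appendix

\section{Proof of Proposition \ref{prop:fit}}

Throughout the appendices, $n$ is large and juxtaposed vectors are multiplied coordinatewise. We use three elementary facts. Sub-Gaussian parameters add under sums, whatever the dependence. A fixed matrix multiplies the parameter by at most its operator norm. A vector with independent, centered, bounded coordinates is $C$-sub-Gaussian.

Let $B$ have rows $b_i^T$, $i\in S$. Since $G_\cB\succeq c_0G_S$, equation \eqref{eq:node} determines $B\hat\theta$ uniquely, and the result depends only on the column space of $B$. We may therefore take $B^TB$ to be the identity. Then $|b_i|^2\le\lambda$ and $|\theta|=|f|\le C\sqrt n$.

\paragraph{Two deterministic facts.}
Let $f\in\cI$ be a scalar and $|z_0|,\ldots,|z_k|\le\eta$. Telescoping gives
\[
\prod_{l=1}^r(z_l-z_0)=(-z_0)^r+\sum_{l=1}^rz_l(-z_0)^{r-l}\prod_{1\le j<l}(z_j-z_0).
\]
By Taylor's theorem at $f+z_0$, it follows that
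\begin{equation}\label{eq:taylor}
Q_F(f+z_0,\ldots,f+z_k)=F(f)+\sum_{l=1}^kh_l^Fz_l+O(\eta^{k+1}),
\end{equation}
where
\[
h_l^F=\sum_{r=l}^k\frac{F^{(r)}(f+z_0)}{r!}(-z_0)^{r-l}\prod_{1\le j<l}(z_j-z_0).
\]
The coefficient $h_l^F$ is bounded and depends only on $f,z_0,\ldots,z_{l-1}$.

Next, $\Psi$ and its gradient vanish when all its arguments are equal. If all arguments are within $\delta\le2$ of $f$, then $|\Psi|\le C\delta^2$ and $|\nabla\Psi|\le C\delta$. Choose $c_1\in(0,1)$ so that $|\Psi|\le\eta^2$ when $\delta=c_1\eta$. If $t$ and the entries of $\bt^\circ$ are within $c_1\eta$ of $f$, then for \emph{every} $\bt\in\mathbb R^{k+1}$,
\begin{equation}\label{eq:contract}
\big|[\Psi(t,\bt)]_{\eta^2}-\Psi(t,\bt^\circ)\big|\le C\eta\max_l|t_l-t_l^\circ| .
\end{equation}
Indeed, if the maximum is at most $\eta$, this follows from the gradient bound because truncation is 1-Lipschitz. Otherwise it holds because the left side is at most $2\eta^2$.

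\paragraph{The centered term.}
Let $\xi_0,\ldots,\xi_k$ be independent $C$-sub-Gaussian coefficient vectors. Put $z_{li}=[b_i^T\xi_l]_{c_1\eta}$, let $h_{li}^F$ be $h_l^F$ evaluated at $f_i,z_{0i},\ldots,z_{l-1,i}$, and define
\begin{equation}\label{eq:d}
d_i^F=\sum_{l=1}^kh_{li}^F\,b_i^T\xi_l .
\end{equation}
For a fixed $v$, we have $v^Td^F=\sum_l\{B^T(vh_l^F)\}^T\xi_l$. The coefficient of $\xi_l$ depends only on $\xi_0,\ldots,\xi_{l-1}$. Its norm is at most $C|v|$, and at most $C\sqrt\lambda$ if $v$ is a coordinate vector. Integrating out $\xi_k,\ldots,\xi_1$ in turn shows that, given $\xi_0$, the vector $d^F$ is $C$-sub-Gaussian and each coordinate is $C\sqrt\lambda$-sub-Gaussian.

\paragraph{Induction on the height.}
We claim that at a node of height $j$ we can write $\hat\theta=\theta+\xi+\beta$, where $\xi$ is $C$-sub-Gaussian, $\xi$ is a function of $e$ on the blocks of the node's subtree, and
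\begin{equation}\label{eq:induction}
|\beta|\le C(\sqrt n\,\eta^j+|\rho|)\quad\text{w.o.p.}
\end{equation}
The constants may grow with $j$, which is bounded by $k$. At height zero take $\xi=0$ and $\beta=-\theta$.

Suppose that the children of a node have decompositions $(\xi_l,\beta_l)$. The $\xi_l$ are independent of one another and of $e_\cB$, where $\cB$ is the node's block. Define
\begin{equation}\label{eq:xi}
H=\sum_{i\in\cB}\ell'(f_i+z_{0i})b_ib_i^T,\qquad
\xi=\xi_1+H^{-1}\sum_{i\in\cB}b_i(e_i-d_i^\ell).
\end{equation}
The matrix $H$ depends only on $\xi_0$, and its eigenvalues are at least $c$. Conditioning on $\xi_0$ shows that $\xi$ is $C$-sub-Gaussian.

Since $\eta^2/\lambda=n^{\epsilon/6}$, w.o.p.\ all of $|b_i^T\xi|$ and $|b_i^T\xi_l|$ are at most $c_1\eta$. Work on this event. Put $s_i=f_i+b_i^T\xi$ and $t_{li}^\circ=f_i+b_i^T\xi_l$. By \eqref{eq:taylor},
\[
\ell(s_i)+\Psi(s_i,\bt_i^\circ)-R_i
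=d_i^\ell+\ell'(f_i+z_{0i})\,b_i^T(\xi-\xi_1)-e_i-\rho_i+O(\eta^{k+1}).
\]
After multiplication by $b_i$ and summation over $\cB$, the first three terms on the right cancel by \eqref{eq:xi}. By \eqref{eq:contract}, $\tilde\ell_i(s_i)$ differs from $\ell(s_i)+\Psi(s_i,\bt_i^\circ)$ by at most $C\eta\sum_l|b_i^T\beta_l|$. Since $B$ has operator norm at most one,
\[
\Big|\sum_{i\in\cB}b_i\{\tilde\ell_i(s_i)-R_i\}\Big|\le C\eta\sum_l|\beta_l|+|\rho|+C\sqrt n\,\eta^{k+1}.
\]
The sum on the left is the estimating function of \eqref{eq:node} evaluated at $\theta+\xi$. That function vanishes at $\hat\theta$. It is strongly monotone with a constant modulus, because $\tilde\ell_i(t)-ct$ is nondecreasing and the eigenvalues of $G_\cB$ are at least $c_0$. Hence $|\hat\theta-\theta-\xi|$ is at most $C$ times the right side, which proves \eqref{eq:induction}.

\paragraph{The fitted values.}
At the roots, $|\beta_l|\le C(n^{-1}+|\rho|)$ w.o.p., because $\eta^k\le n^{-2}$. Let $d$ be \eqref{eq:d} formed from the roots, so that part 1 holds. By \eqref{eq:taylor}, w.o.p.
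\[
Q_F(\bt_i^\circ)=F(f_i)+d_i+O(\eta^{k+1})\in[-2K,2K]\quad\text{for all }i\in S.
\]
Then $|\hat F_i-Q_F(\bt_i^\circ)|\le C\max_l|b_i^T\beta_l|$. This follows from smoothness of $Q_F$ if the maximum is at most one, and from the truncation otherwise. Summing squares proves part 2. \qed

\section{Proof of Proposition \ref{prop:main}}

We use the matrix Chernoff inequality \citep{tropp}. Suppose that independent positive semidefinite $r\times r$ matrices have norms at most $\Lambda$, and that the mean of their sum has smallest eigenvalue at least $x$. Then the sum has smallest eigenvalue at least $x/2$ with probability at least $1-r\exp\{-x/(8\Lambda)\}$.

We first analyze one pass, treating the covariates of its pool as fixed. The core $S$ is then fixed too.

\begin{lem}\label{lem:pass}
Consider a pool of at most $n$ units. Suppose that the $I_i$ are independent Bernoulli$(\pi_i)$ variables, independent of the labels, with $w_i=1/\pi_i\le K$. Let $R_i=\mu_i+e_i+\rho_i$ when $I_i=1$, where $\mu_i\in[0,1]$ is fixed, and set $e_i=\rho_i=0$ otherwise. Suppose that, given the labels, the restrictions of $(I,R,e)$ to different label classes are independent. Suppose also that, given the labels and $I$, the restriction of $e$ to each class is $C$-sub-Gaussian.

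If the propensity model is correct for $\pi$ or the outcome model is correct for $\mu$, then $U=\mu+e^*+\rho^*$ on $S$, where:
\begin{enumerate}
\item[(a)] $e^*$ is $C$-sub-Gaussian, and $|\rho^*|\le C(|\rho|+n^{-1})$ w.o.p.
\item[(b)] If the propensity model is correct or the outcome link is the identity, then w.o.p.
\[
\Big|\sum_{i\in S}\rho_i^*\Big|\le C(|\rho|_1+|\rho|^2+n^{-1/2}).
\]
\item[(c)] If both models are correct, then for every fixed $v\in[-K,K]^S$,
\[
\E\big[\{v^T(e^*-we)\}^2\big]\le C\big(\lambda|S|+1+\E\min\{|\rho|^2,n\}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Units fall into a given block, with or without the restriction $I_i=1$, independently and with probability at least $1/(4JK)$. Standardizing by $G_S$ and applying the matrix Chernoff inequality with $\Lambda=\lambda$ shows that w.o.p.\ all blocks satisfy $G_\cB\succeq G_S/(8JK)$. Whenever this fails for the blocks of a given fit, we define the vector $d$ of that fit to be zero. It suffices to treat one half $\cH$, conditionally on the labels, and add the results. On $\cH$,
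\begin{equation}\label{eq:U}
U-\mu=(1-Iu)(\hat\mu-\mu)+u(e+\rho).
\end{equation}
The vectors $u$ and $\hat w$ are bounded functions of $I$ and the labels. The vector $\hat\mu$ is bounded as well.

Suppose for the moment that the outcome link is the identity. The second constraint in \eqref{eq:polytope} bounds linear forms in $1-Iu$. Their coefficient vectors depend only on the outcome blocks of the other half, and have norm at most $C\sqrt\lambda$ when $G_\cB\succeq G_S/(8JK)$. The vector $1-Iw$ on $\cH$ is independent of those blocks and is $C$-sub-Gaussian. So w.o.p.\ every form is at most $1/2$ in absolute value at $u=w$. In particular, the polytope is nonempty w.o.p.

\emph{Case 1: the propensity model is correct.} Proposition \ref{prop:fit} gives $\hat w=w+d^w+\rho^w$ with $|\rho^w|\le C/n$ w.o.p. The vector $d^w$, the indicators on $\cH$, and the outcome classes of the other half are mutually independent. Hence $Id^w$ is $C$-sub-Gaussian given those classes. For the identity link, it follows as above that $\hat w$ lies in the polytope w.o.p. Thus $u=\hat w$ w.o.p.\ for every link. Define
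\begin{equation}\label{eq:estar}
e^*=(1-Iw)(\hat\mu-\mu)-I(\hat\mu-\mu)d^w+\hat we .
\end{equation}
Each term is $C$-sub-Gaussian. For the first, condition on $\hat\mu$. For the second, condition on $\hat\mu$ and the indicators on $\cH$. For the third, condition on all indicators. By \eqref{eq:U}, w.o.p.
\[
\rho^*=-I(\hat\mu-\mu)\rho^w+\hat w\rho,
\]
which gives (a) and (b).

Subtracting $we$ from \eqref{eq:estar} replaces its last term by $(\hat w-w)e$. The same three conditionings give
\[
\E\big[\{v^T(e^*-we)\}^2\big]\le C\big(\E|\hat\mu-\mu|^2+\E|\hat w-w|^2\big).
\]
If both models are correct, apply Proposition \ref{prop:fit} to both fits, conditioning on $I$ for the outcome fit. Both squared norms are always at most $Cn$, so (c) follows.

\emph{Case 2: only the outcome model is correct.} Given $I$, Proposition \ref{prop:fit} yields $\hat\mu=\mu+d+\rho'$. By \eqref{eq:U}, (a) holds with
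\[
e^*=(1-Iu)d+ue,\qquad \rho^*=(1-Iu)\rho'+u\rho .
\]
For (b), let the link be the identity. Then $\Psi=0$ and $Q_\ell(\bt)=t_1$, so $\hat\mu$ is the truncated least squares fit from the block $\cB$ of root 1. On the event that the blocks satisfy the Gram bound,
\[
\hat\mu_i=[\mu_i+d_i+\tilde\rho_i]_{2K},\qquad
d_i=b_i^TG_\cB^+\sum_{j\in\cB}b_je_j,\qquad
\tilde\rho_i=b_i^TG_\cB^+\sum_{j\in\cB}b_j\rho_j,
\]
and $|\tilde\rho|\le C|\rho|$. W.o.p.\ all $|d_i|\le1/2$. Truncation then occurs only if $|\tilde\rho_i|>1/2$, and it moves the value by at most $|\tilde\rho_i|$. Hence $|\rho'-\tilde\rho|_1\le2|\tilde\rho|^2\le C|\rho|^2$. Finally, \eqref{eq:polytope} gives $|\sum_{i\in\cH}(1-I_iu_i)\tilde\rho_i|\le|\rho|_1$. This proves (b).
\end{proof}

\paragraph{The number of deleted units.}
Let $T_{1g}$ and $T_{2g}$ count the units of group $g$ deleted in the treatment pass and in the mediator passes, and let $T_s=\sum_gT_{sg}$. Choose a regular set $\cA$ with $\Pr[V_s\notin\cA]\le\tau_s+n^{-2}$, and let $\Sigma$ be the expectation in \eqref{eq:regular}. On $\cA$, the vector $b$ lies in the range of $\Sigma$ and $b^T\Sigma^+b\le n^{1-\epsilon}$. Taking expectations shows that $\Sigma$ has rank at most $n$.

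Each unit of a group enters a given pool independently, with probability at least $1/(4JK)$, and its covariates then have the law of $V_s$. By the matrix Chernoff inequality, w.o.p.\ the units of the pool that lie in $\cA$ have Gram matrix at least $cN\Sigma$. As long as all these units remain, their hat values are at most $Cn^{1-\epsilon}/N\le\lambda$. So none of them is ever deleted, and
\begin{equation}\label{eq:T}
\E T_s\le n\tau_s+C/n .
\end{equation}

\paragraph{Composing the passes.}
Apply Lemma \ref{lem:pass} to a mediator pass, given $(X,A,Z)$ and the treatment labels, with $e_i=\I(M_i=m)(Y_i-\mu_y)$ and $\rho=0$. Call its centered output error $e^{(2)}$, extended by zero to deleted units. Among units with $A=a$, the responses of the treatment pass are then
\[
R=\nu_y+e+\rho,\qquad e=(\mu_y-\nu_y)+e^{(2)}.
\]
A deleted unit has $\rho_i=-\mu_y(X_i,Z_i)\in[-1,0]$. Hence, by part (a), w.o.p.
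\[
|\rho|^2\le T_{2g}+Cn^{-2},\qquad |\rho|_1\le T_{2g}+Cn^{-1/2}.
\]
Given $X$, the treatment indicators, and the treatment labels, the coordinates of $\mu_y-\nu_y$ are independent, centered, and bounded. So $e$ is $C$-sub-Gaussian on each label class. Different classes are independent because their mediator passes use disjoint units. The lemma therefore applies to the treatment pass, given $X$, with $\nu_y$ in the role of $\mu$. Call its centered output error $e^{(1)}$, again extended by zero. Then
\[
\hat\psi_g-\psi_{am}=\zeta_g+\Delta_g,\qquad
\zeta_g=\frac1N\sum_{i\in\text{group }g}\{\nu_y(X_i)-\psi_{am}+e_i^{(1)}\}.
\]
The variables $\sqrt N\zeta_g$ are independent, identically distributed, and $C$-sub-Gaussian. If the link for $\nu_y$ is the identity or the model for $\pi_a$ is correct, part (b) gives $N|\Delta_g|\le C(T_{1g}+T_{2g}+1)$ w.o.p. Otherwise, part (a) gives $N|\Delta_g|\le C(T_{1g}+\sqrt{NT_{2g}}+1)$ w.o.p. Since $\sum_g\sqrt{NT_{2g}}\le\sqrt{nT_2}$, \eqref{eq:T} yields in both cases
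\begin{equation}\label{eq:Delta}
\frac1L\sum_g|\Delta_g|=O_p(r_n+N^{-1}).
\end{equation}
Part 1 follows.

\paragraph{Normality.}
Let $\sigma_n^2=N\,\mathrm{Var}(\zeta_g)\le C$. Since $e^{(1)}$ has mean zero given all $X_i$, we have $\sigma_n^2\ge\mathrm{Var}[\nu_y(X)]$. The variables $\sqrt N\zeta_g$ have bounded fourth moments and $L\to\infty$. So they obey the central limit theorem, and their sample variance is $\sigma_n^2+o_p(1)$. If $r_n=o(n^{-1/2})$, then \eqref{eq:Delta} is $o_p(n^{-1/2})$, and
\[
\Big(\frac NL\sum_g\Delta_g^2\Big)^{1/2}\le\sqrt{NL}\cdot\frac1L\sum_g|\Delta_g|=o_p(1).
\]
Thus the $\Delta_g$ affect neither the limit law nor $\hat\sigma$. As $NL/n\to1$, part 2 follows.

\paragraph{Efficiency.}
Let all four models be correct. In group $g$, let $S_1$ be the treatment core and $S_2$ the union of the mediator cores. Apply part (c) to the treatment pass with $v_i=1$, and to each mediator pass with $v_i=\I(i\in S_1)/\pi_a(X_i)$. Up to a term with second moment at most $C(\lambda N+1+\E T_{2g})$, the sum $\sum_ie_i^{(1)}$ equals
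\[
\sum_{i\in S_1}\frac{\I(A_i=a)}{\pi_a}(\mu_y-\nu_y)
+\sum_{i\in S_1\cap S_2}\frac{\I(A_i=a)\I(M_i=m)}{\pi_a\pi_m}(Y_i-\mu_y).
\]
The set $S_1$ depends only on the $X_i$, and $S_2$ does not depend on the outcomes. Extending both sums to the whole group therefore adds a term with second moment at most $C\,\E(T_{1g}+T_{2g})$. By \eqref{eq:T}, the differences $N\zeta_g-\sum_{i\in\text{group }g}\varphi_{am}(O_i)$ have second moment $o(N)$. They are independent with mean zero, so their sum is $o_p(\sqrt n)$. Fewer than $L$ units were discarded, and \eqref{eq:Delta} completes the proof of part 3. \qed

\section{Proof of Equation (\ref{eq:taumoment}) and Proposition \ref{prop:lower}}

\paragraph{Upper bounds.}
Under \eqref{eq:moment}, standardize each regressor vector so that $\E bb^T$ is the identity. Minkowski's inequality gives $\E|b|^q\le(K^2p)^{q/2}$. Let $\cA$ be the set on which both vectors of round $s$ have $|b|^2\le n^{1-\epsilon}/2$. Markov's inequality gives $\Pr[V_s\notin\cA]\le C(p/n^{1-\epsilon})^{q/2}$. For a unit vector $v$, H\"older's inequality gives
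\[
\E[(v^Tb)^2\I(V_s\notin\cA)]\le K^2\Pr[V_s\notin\cA]^{1-2/q}.
\]
If $p/n^{1-\epsilon}$ is below a small constant, the right side is at most $1/2$, so $\cA$ is regular. Otherwise \eqref{eq:taumoment} is trivial. This proves \eqref{eq:taumoment}. Since $\epsilon$ is arbitrary, all positive claims of Proposition \ref{prop:lower} now follow from Proposition \ref{prop:main}.

\medskip
In the lower bounds, $A$ is binary, $Z$ is constant, and $M$ is an independent fair coin. The outcome is Bernoulli$(\mu(X))$ if $A=a$ and zero otherwise, so $\psi_{am}=\E\mu(X)$. All four models use the same regressors. With only an intercept, comparing $\mu=1/2$ with $\mu=1/2+c/\sqrt n$ gives the lower bound $c/\sqrt n$ in both parts.

\paragraph{Lower bound in part 1.}
We use the argument of \citet{ritov}. Let $X=0$ with probability $1-\tau/2$, and otherwise let $X$ be uniform on $\{1,\ldots,n^3\}$. Take the cell indicators as regressors. The set $\{X=0\}$ is regular in both rounds.

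Under the null, $\pi_a=\mu=1/2$. Under the alternative, keep these values at $X=0$. Set $\pi_a=1/3$ on a uniformly random subset of $\lceil n^3/2\rceil$ other cells and $\pi_a=2/3$ on the rest, and let $\mu=1/(4\pi_a)$. All four models are correct under every such law. Also $\Pr[X\ne0\mid A=a]\le\tau/2$, so $\tau_1+\tau_2\le\tau$.

With probability $1-O(1/n)$, no nonzero cell is observed twice. On that event, the propensities of the observed nonzero cells are within total variation $O(1/n)$ of independent uniform draws from $\{1/3,2/3\}$. Under such draws, the units are independent with $\Pr[A=a\mid X]=1/2$ and $\Pr[A=a,Y=1\mid X]=1/4$, exactly as under the null. So the two hypotheses are at total variation distance $o(1)$. But $\psi_{am}$ equals $1/2$ under the null and $1/2+\tau\{1/32+o(1)\}$ under the alternative. This gives the lower bound $c\tau$.

\paragraph{Lower bound in part 2.}
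We hide a direction by matching moments, as in \citet{dks}, and place it in a rare subpopulation with large covariates. Fix $0<\delta<\gamma$, and put
\[
p=\lfloor n^\gamma\rfloor-1,\qquad t^2=n^{1+\delta}/p,\qquad \kappa=1/\log n,\qquad j=\lceil8/\delta\rceil .
\]
Let $X=(D,W)$, where $W$ is standard normal in $\mathbb R^p$. Independently, let $D=t$ with probability $t^{-q}$ and $D=1$ otherwise. The regressors are $b=(1,DW^T)^T$.

Let $h$ vanish outside $[-1,1]$. On that interval, let it be a nonzero multiple of the $j$th Legendre polynomial divided by the normal density, scaled so that $|h|\le1/16$. For a standard normal $z$, we have $\E[h(z)z^i]=0$ for $i<j$ and $\E[h(z)z^j]\ne0$. For $\omega\in\{-1,1\}^p$ and $s\in\{0,1\}$, write $z_\omega=\omega^TW/\sqrt p$ and define a law $P_{\omega s}$ by
\[
\pi_a=\pi_\omega=\mathrm{logit}^{-1}\big([\kappa Dz_\omega/t]_1\big),\qquad
\mu=\frac12+s\,\I(D=t)\frac{h(z_\omega)}{\pi_\omega}.
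\]
Both functions take values in $[1/4,3/4]$. When $s=0$ the target is $1/2$. When $s=1$ it does not depend on $\omega$, and expanding the exponential gives
\begin{equation}\label{eq:gap}
|\psi_{am}-1/2|=t^{-q}\big|\E[h(z)(1+e^{-\kappa z})]\big|\ge c\,t^{-q}\kappa^j .
\end{equation}

Let $\bar P_s$ be the mixture of $P_{\omega s}^n$ over uniform $\omega$. The two mixtures give the same joint law to all the $(X_i,A_i,M_i)$. Under $\bar P_0$, the outcomes of units with $A=a$ are independent fair coins. The Kullback--Leibler divergence of Bernoulli$(1/2+x)$ from Bernoulli$(1/2)$ is at most $4x^2$. Apply the chain rule to the outcomes, and enlarge each conditioning set by Jensen's inequality. This gives
\[
\mathrm{KL}(\bar P_1,\bar P_0)\le4n\,\E\Big[\I(D_n=t,A_n=a)\,
\E\Big\{\frac{h(z_\omega)}{\pi_\omega}\,\Big|\,O_1,\ldots,O_{n-1},X_n,A_n\Big\}^2\Big],
\]
where expectations are under $s=1$, and $z_\omega$ and $\pi_\omega$ are evaluated at $X_n$.

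Let $\Pi$ be the posterior of $\omega$ given the first $n-1$ observations. It is independent of $X_n$. On $\{A_n=a\}$, Bayes' rule shows that the inner expectation is $\int h(z_\omega)\,d\Pi\big/\int\pi_\omega\,d\Pi$, and the denominator is at least $1/4$. Let $\omega,\omega'$ be independent draws from $\Pi$, and let $\alpha=\omega^T\omega'/p$. The Hermite expansion of $h$ starts at degree $j$, so $|\E_W[h(z_\omega)h(z_{\omega'})]|\le|\alpha|^j$. Hence
\begin{equation}\label{eq:KL}
\mathrm{KL}(\bar P_1,\bar P_0)\le64\,n\,\E|\alpha|^j .
\end{equation}

To bound $\alpha$, note that $(\omega,\omega')$ has the law of the true sign vector paired with one posterior draw. Let $P^\circ$ have the same covariate law, with $\pi_a=\mu=1/2$. The ratio $dP_{\omega1}/dP^\circ$ is bounded, and on $\{D=1\}$ it is within $C|z_\omega|/t$ of one. Its second moment is therefore at most $1+C(t^{-q}+t^{-2})\le\exp(C/t^2)$. If the data came from $P^\circ$, the draw $\omega'$ would be independent of $\omega$, and Hoeffding's inequality would give $\Pr[|\alpha|>x]\le2\exp(-px^2/2)$. Changing measure and using the Cauchy--Schwarz inequality,
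\[
\Pr[|\alpha|>n^{-\delta/4}]\le\sqrt2\exp\big(Cpn^{-\delta}-pn^{-\delta/2}/4\big)\le C\exp(-n^c).
\]
Thus $\E|\alpha|^j=O(n^{-2})$, and \eqref{eq:KL} tends to zero.

Finally, condition each $P_{\omega s}$ on $\{|z_\omega|\le\log n\}$. This changes the law of the sample by $o(1)$ in total variation, and multiplies the gap in \eqref{eq:gap} by $1+o(1)$. The truncation in $\pi_\omega$ is now inactive, so the logistic model is correct and the laws belong to $\cP_3$. For unit vectors $v$, we have $\E(v^Tb)^2\ge1/2$, and $\E|v^Tb|^q$ is bounded by a constant depending only on $q$, because $\E D^q\le2$. Conditioning on $A=a$ changes these moments by at most a factor of three. So \eqref{eq:moment} holds for large $K$.

No test can asymptotically distinguish the two mixtures. The minimax error is therefore at least
\[
c\,t^{-q}\kappa^j\ge c\,n^{-q(1-\gamma+\delta)/2}(\log n)^{-j}.
\]
Since $\delta$ can be arbitrarily small, part 2 follows. This construction does not use the outcome models, so its lower bound holds for any outcome links. \qed

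\end{document}
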